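\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\obs}{^{\mathrm{obs}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Randomizing a majority of the factors: minimax estimation of constant main effects when the other factors have an unknown assignment mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every unit receives $K$ two-level factors, of which the experimenter can set at most $k$. The rest are chosen by an arbitrary mechanism that may see the potential outcomes, the assigned levels and the history of the trial. Assume constant effects, no interactions, and that the chosen levels are recorded as the trial proceeds. If $k\le K/2$, no design can estimate the vector of main effects. If $k>K/2$, we show that the minimax mean squared error, averaged over factors, is asymptotically exactly $K/k$ times the error of a fully randomized factorial. A simple sequential foldover design attains this value and has finite-sample randomization confidence regions. When $k/K$ is a fixed fraction between $1/2$ and $1$, every design drawn in advance is worse by a factor exponential in $K$. Consistency is impossible without the records or without constant effects. With constant interactions of bounded order, a constant fraction of the factors can still be left free.
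\end{abstract}

\section{Introduction}

Consider a trial of $K$ two-level factors on $N$ units. Each unit must receive some level of every factor, but the experimenter may set only $k$ of them. We call the others \emph{free}. Their levels are chosen by someone else, in a way that the experimenter neither controls nor knows. The estimands are the ordinary factorial effects (Dasgupta et al., 2015).

An example is the unmasked CORONIS trial of five steps in Cesarean section, in which each hospital randomized three of the five (CORONIS Collaborative Group, 2013). Motivated by that trial, Pashley et al.\ (2022) studied one randomized and one free factor. They distinguished situation I, where the free levels are not recorded, from situation II, where they are. Their free factor is assigned by independent coin tosses with a common unknown probability, unrelated to the unit or to the randomized factor. They asked what happens when its assignment depends on the unit, and when there are $K$ factors with a different subset randomized in each block. We take up both questions and put no model on the mechanism. A surgeon may choose the free steps in light of the patient's prognosis, may choose them to offset the assigned steps, and may change habits during the trial.

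A toy example shows the difficulty. Let $K=5$ and $k=3$, and let all five factors have the same constant effect $\theta$, without interactions. Each hospital runs a $2^3$ factorial. A hypothetical surgeon sets both free factors opposite to the majority of the three assigned levels. Table~\ref{tab:toy} shows that the sum of all five levels then has mean zero in both arms of every randomized factor. Every difference in means has expectation zero, however large $\theta$ is. Using the assigned levels as instruments does not repair this, because the expected first-stage matrix is singular.

\begin{table}[ht]
\centering
\caption{Three randomized factors, and two free factors that oppose their majority}\label{tab:toy}
\smallskip
\begin{tabular}{l|cccc}
Sum of the three assigned levels & $+3$ & $+1$ & $-1$ & $-3$\\
Sum of all five levels & $+1$ & $-1$ & $+1$ & $-1$\\ \hline
Probability in the $+1$ arm of a factor & $1/4$ & $1/2$ & $1/4$ & $0$\\
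Probability in the $-1$ arm of a factor & $0$ & $1/4$ & $1/2$ & $1/4$
\end{tabular}
\end{table}

Earlier work recovers joint effects from partial experiments by restricting how the other variables respond. The closest is Roquero Gimenez and Rothenh\"ausler (2022), who use the same type of estimating equation as we do, with one acyclic graph underlying all experiments. Hyttinen et al.\ (2012) allow cycles in a fixed linear system. Saengkyongam and Silva (2020) assume additive Gaussian noise, and Keki\'c et al.\ (2025) assume an additive outcome with a separate confounder for each factor. These papers cover continuous factors, which we do not. Adaptive designs with instruments (Chandak et al., 2023; Zhao et al., 2024; Oprescu et al., 2025) learn a compliance law that stays fixed over time. In marginally restricted designs (L\'opez-Fidalgo et al., 2008), the uncontrolled variables are seen before the experimenter acts. To our knowledge, neither the threshold for estimability nor the attainable precision has been determined for an unrestricted mechanism.

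We ask (i) whether the free levels must be recorded, (ii) how many factors must be randomized, (iii) how much precision the unknown mechanism costs, and (iv) which design should be used. For constant effects without interactions, the answers are as follows. The levels must be recorded. A strict majority of the factors is then necessary and sufficient. With a majority, the mechanism asymptotically costs nothing: on average over factors, each effect is estimated as precisely as in a single-factor trial on the $Nk/K$ units for which that factor is randomized. A design achieving this randomizes each factor by fair coins and uses the recorded levels to steer the correlations \emph{between} factors.

The design combines foldover pairs (Box and Wilson, 1951) with a rule resembling minimization (Pocock and Simon, 1975), and its analysis uses the approachability argument of Blackwell (1956). The main new ingredient is Lemma~\ref{lem:key}, an inequality for quadratic forms showing that a majority can always overcome the free factors.

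Section~\ref{sec:notation} gives the notation. Sections~\ref{sec:I} and~\ref{sec:II} treat situations I and II, and the latter contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ext} considers other block structures, interactions and heterogeneous effects. Proofs are in the supplementary material.

\section{Notation}\label{sec:notation}

\subsection{Potential outcomes and estimands}

Let $K,N\ge2$ and $1\le k\le K$, and put $m=K-k$ and $\kappa=k/K$. Unit $i$ has a fixed potential outcome $Y_i(z)$ for each $z\in\{-1,+1\}^K$. Unless stated otherwise, we assume strict additivity without interactions:
\begin{equation}\label{eq:model}
Y_i(z)=\epsilon_i+\beta\T z .
\end{equation}
The baselines $\epsilon_i$ and the vector $\beta\in\mathbb R^K$ are arbitrary and unknown. The main effect of factor $j$ is $\theta_j=2\beta_j$. The potential outcomes have the common variance $S^2=(N-1)^{-1}\sum_i(\epsilon_i-\bar\epsilon)^2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sym(C)=(C+C\T)/2$.

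\subsection{Assignment mechanisms and observed outcomes}

Units are treated one at a time, in an order set by the experimenter. An \emph{assignment} is a vector $W_i\in\{-1,0,+1\}^K$ with at most $k$ nonzero entries, where zero marks a free factor. A \emph{design} chooses $W_i$ using randomization and the data observed so far. The \emph{mechanism} then chooses the treatment $Z_i$ from
\[
\cZ(W_i)=\{z\in\{-1,+1\}^K: z_j=W_{ij}\text{ whenever }W_{ij}\ne0\}.
\]
Its choice may be random, and may depend on the unit, on all potential outcomes, on $W_i$ and on the whole history. The only restriction is that it cannot foresee coins that the experimenter has not yet tossed. The observed outcome is $Y_i\obs=Y_i(Z_i)$. In situation I the experimenter sees $(W_i,Y_i\obs)$. In situation II the experimenter also sees $Z_i$.

In a balanced, completely randomized $2^K$ experiment, each estimated effect has variance $4S^2/N$. We measure error against this benchmark by the \emph{minimax variance inflation}
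\begin{equation}\label{eq:V}
V_N=\inf\ \sup\ \frac{K^{-1}\sum_{j=1}^K E(\widehat\theta_j-\theta_j)^2}{4S^2/N}
=\inf\ \sup\ \frac{N\,E\|\widehat\beta-\beta\|^2}{KS^2}.
\end{equation}
The infimum is over all designs and estimators. The supremum is over all mechanisms and all populations \eqref{eq:model} with $S^2>0$.

\section{Inference on the main effects when the allocation of the free factors is unknown}\label{sec:I}

Under the Bernoulli mechanism of Pashley et al.\ (2022), absence of interactions makes the difference in means unbiased in situation I. Under an unrestricted mechanism, one unrecorded factor per unit rules out consistency.

\begin{proposition}[Unrecorded free factors]\label{prop:I}
Under \eqref{eq:model} in situation I, if $k<K$, then $V_N\ge N/(5K^2)$ for every $N$.
\end{proposition}

\section{Inference on the main effects when the allocation of the free factors is available}\label{sec:II}

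Throughout this section we assume \eqref{eq:model} and situation II.

\begin{theorem}[Threshold and exact minimax error]\label{thm:main}
Under \eqref{eq:model} in situation II:
\begin{enumerate}
\item[(a)] If $k\le K/2$, then $V_N=\infty$ for every $N$.
\item[(b)] If $k>K/2$, with $K$ and $k$ fixed, then $\lim_{N\to\infty}V_N=K/k$.
\item[(c)] If $K\to\infty$, $\liminf k/K>1/2$ and $N/(K\log K)\to\infty$, then $V_N=(1+o(1))K/k$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
The limit is either infinite or less than two, so precision does not decay gradually as $k$ approaches $K/2$. For five factors, the three randomized in CORONIS are the fewest that suffice, and the limit is $5/3$. The error $(K/k)\,4S^2/N$ is the variance of the difference in means in a balanced trial of $\kappa N$ units with no other factor present.
\end{remark}

The lower bounds in (b) and (c) follow from the next result. The mechanism in its proof is confounded but ignores the assigned levels. The ability to respond to them therefore adds nothing to the asymptotic minimax error once $k>K/2$.

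\begin{proposition}[Lower bound for all designs and estimators]\label{prop:lower}
For all $N$, $K$, $k$ and $0<h\le1$,
\[
V_N\ge\frac{1}{(1+Kh^2)\{\kappa(1+5h)^2+\pi^2/(Nh^2)\}}.
\]
\end{proposition}

\subsection{A sequential foldover design}\label{sec:design}

Let there be $G=\binom Kk$ blocks of $2r$ units, one for each set $R$ of $k$ factors, so that $N=2Gr$. The blocks may be given in advance, as hospitals are. Let $S_w^2$ be the average over blocks of the within-block variance of the $\epsilon_i$, with divisor $2r-1$. Within each block, arrange the units at random into $r$ ordered pairs. A \emph{pattern on $R$} is a vector with entries $\pm1$ on $R$ and zero elsewhere.

Start with the $K\times K$ matrix $C_0=0$. In round $t=1,\ldots,r$:
\begin{enumerate}
\item For each block $R$, choose a pattern $x$ on $R$ that minimizes $x\T C_{t-1}x$.
\item In each block, toss a fair coin to decide which member of the $t$th pair is assigned $x$. The other member is assigned $-x$.
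\item Record the treatments, and put $C_t=C_{t-1}+\sum_i W_iZ_i\T$, summing over this round.
\end{enumerate}
The design never uses outcomes. The estimator is
\begin{equation}\label{eq:est}
\widehat\beta=C_r^{-1}\sum_{i=1}^N W_iY_i\obs,\qquad \widehat\theta=2\widehat\beta .
\end{equation}

Entry $(j,l)$ of $C_t$ measures the aliasing between the assigned level of $j$ and the realized level of $l$. Step 1 aims to make entries $(j,l)$ and $(l,j)$ cancel. The following lemma shows that it succeeds, although the mechanism moves last.

\begin{lemma}[Majority inequality]\label{lem:key}
Let $M$ be a symmetric $K\times K$ matrix and let $2\le k\le K$. For each set $R$, let the pattern $x^R$ on $R$ maximize $\sum_{j\ne l}M_{jl}x_jx_l$. Denote the maximum by $H(R)$, and its average over sets of size $q$ by $H_q$. Then $H_k\ge0$ and
\[
\frac1G\sum_{|R|=k}\ \min_{z\in\cZ(x^R)}(x^R)\T Mz\ \ge\ \kappa\tr M+\eta H_k,
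\qquad \eta=\frac{2k-K-1}{k-1}.
\]
\end{lemma}

The coefficient $\eta$ is nonnegative exactly when $k>K/2$.

\begin{theorem}[Finite-sample error]\label{thm:design}
Let $k>K/2$ and $r>(K-1)^2$, and put $\lambda=\kappa\{1-(K-1)/\sqrt r\}$. For every mechanism and every realization of the design above, $C_r$ is invertible and $\|C_r^{-1}\|\le1/(\lambda N)$. Under \eqref{eq:model},
\[
\frac1K\sum_{j=1}^KE(\widehat\theta_j-\theta_j)^2\le\frac Kk\cdot\frac{4S_w^2}{N}\left(1-\frac{K-1}{\sqrt r}\right)^{-2}.
\]
\end{theorem}

\begin{remark}[A trial of the size of CORONIS]
For $K=5$ and $k=3$, step 1 compares four patterns, up to sign. With $N=16{,}000$ we have $r=800$, and the bound is less than $2.27\times4S_w^2/N$. It holds for every mechanism, including that of Table~\ref{tab:toy}.
\end{remark}

\subsection{Randomization-based confidence regions}

We invert randomization tests, as Imbens and Rosenbaum (2005) do for instrumental variables. For $b\in\mathbb R^K$, let $\Delta_p(b)$ be the difference in $Y_i\obs-b\T Z_i$ between the first and second members of pair $p$. Let $P_j$ be the set of pairs in which factor $j$ is randomized, and put $T_j(b)=\sum_iW_{ij}(Y_i\obs-b\T Z_i)$.

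\begin{proposition}[Coverage and size]\label{prop:ci}
Assume \eqref{eq:model} and the conditions of Theorem~\ref{thm:design}. For every mechanism, given the pairing, $T_j(\beta)$ has exactly the matched-pair randomization distribution, namely that of $\sum_{p\in P_j}\pm\Delta_p(\beta)$ with independent fair signs. With $c=\sqrt{2\log(2K/\alpha)}$ and $0<\alpha<1$, the region
\[
\mathcal C=\Big\{b: T_j(b)^2\le c^2\sum_{p\in P_j}\Delta_p(b)^2\text{ for all }j\Big\}
\]
contains $\beta$ with probability at least $1-\alpha$. If $\lambda\sqrt N>c\sqrt{2kK}$, then every $b\in\mathcal C$ satisfies
\[
\|b-\widehat\beta\|\le\frac{c\,s\sqrt k}{\lambda\sqrt N-c\sqrt{2kK}},\qquad s^2=\frac1N\sum_p\Delta_p(\widehat\beta)^2 .
\]
\end{proposition}

\subsection{Many factors and the need for a sequential design}

For large $K$, a block for every subset is impractical. The experimenter can instead choose the randomized subset afresh for each pair. We compare this with designs \emph{drawn in advance}, in which all assignments are generated, possibly at random, before the trial starts. Let $V_N^{\mathrm{adv}}$ denote \eqref{eq:V} with the infimum restricted to such designs. The estimator may still use all the $Z_i$.

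\begin{theorem}[Sequential designs and designs drawn in advance]\label{thm:many}
Under \eqref{eq:model} in situation II:
\begin{enumerate}
\item[(a)] If $k>K/2$, $N$ is even and $\delta=\sqrt{32K\log K/N}\le\eta$, then $V_N\le\kappa/(\kappa-\delta/2)^2$.
\item[(b)] If $k<K$, then $V_N^{\mathrm{adv}}\ge\exp\{m^2/(2k)\}/(3k^2)$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{remark}[Size of the gap]
Suppose three fifths of the factors are randomized. A sequential design has inflation close to $5/3$ once $N$ is much larger than $K\log K$. Every design drawn in advance has inflation at least $e^{2K/15}/(3k^2)$ at every sample size. With many factors, it is therefore not enough to keep the records for the final analysis.
\end{remark}

\section{Other block structures, interactions and heterogeneous effects}\label{sec:ext}

We remain in situation II. Suppose first that only certain subsets can be randomized together, so that the nonzero entries of each $W_i$ must lie within a member of a given nonempty family $\cR$. Let $\pi_*$ be the maximum of $\min_jP(j\in R)$ over probability distributions on $\cR$.

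\begin{theorem}[Arbitrary blocks]\label{thm:blocks}
Assume \eqref{eq:model}, and define $V_N$ over designs restricted by $\cR$.
\begin{enumerate}
\item[(a)] If $\pi_*\le1/2$, then $V_N\ge c_{\cR}N$ for all $N$, for some $c_{\cR}>0$.
\item[(b)] If $\pi_*>1/2$, $N$ is even and $\delta=\sqrt{32K\log K/N}<2(2\pi_*-1)$, then $V_N\le(2\pi_*-1-\delta/2)^{-2}$.
\end{enumerate}
\end{theorem}

Thus the main effects can be estimated consistently under all mechanisms exactly when the blocks can be weighted so that each factor is randomized for more than half of the units.

Next we allow constant interactions of order at most $d$. Let $\phi(z)$ be the vector of the $D=\sum_{q=1}^d\binom Kq$ products $\prod_{j\in J}z_j$ with $1\le|J|\le d$, and assume
\begin{equation}\label{eq:inter}
Y_i(z)=\epsilon_i+\beta\T\phi(z).
\end{equation}
The factorial effects are the entries of $2\beta$. Define $V_{N,d}$ as in \eqref{eq:V}, averaging over all $D$ effects.

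\begin{theorem}[Interactions]\label{thm:inter}
Assume \eqref{eq:inter} and $m\ge1$.
\begin{enumerate}
\item[(a)] If $\lfloor(K+1)/(m+1)\rfloor\le d$, then $V_{N,d}=\infty$ for every $N$.
\item[(b)] Put $\lambda_d=1-2d^2/\lfloor K/m\rfloor$. If $N$ is even and $\delta=\sqrt{32D\log D/N}<\lambda_d$, then $V_{N,d}\le4/(\lambda_d-\delta)^2$.
\end{enumerate}
\end{theorem}

For fixed $d$, a constant fraction of the factors can therefore be left free, with inflation bounded independently of $K$. We do not determine the exact threshold for $d\ge2$.

Finally, the assumption of constant effects cannot simply be removed.

\begin{proposition}[Heterogeneous effects]\label{prop:het}
Let $k<K$. For every $N$, design and estimator, there are a mechanism and a population $Y_i(z)=\epsilon_i+\beta_i\T z$, with all $|\epsilon_i|,|\beta_{ij}|\le1$, such that $E(\widehat\theta_1-\theta_1)^2\ge1$, where $\theta_1=2N^{-1}\sum_i\beta_{i1}$.
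\end{proposition}

\begin{remark}[Small departures from the model]
Suppose \eqref{eq:model} holds up to an error of at most $\rho_i$ for unit $i$, and let $\bar\rho$ be the average of the $\rho_i$. By the bound on $\|C_r^{-1}\|$, these errors change \eqref{eq:est} by at most $\sqrt k\,\bar\rho/\lambda$ in $\|\widehat\beta-\beta\|$. The bound of Theorem~\ref{thm:design} on the root mean squared error per factor thus increases by at most $2\sqrt\kappa\,\bar\rho/\lambda$. As $r\to\infty$ this tends to $2\bar\rho/\sqrt\kappa\le2\sqrt2\,\bar\rho$, whatever the value of $K$.
\end{remark}

\section{Discussion}

For constant effects without interactions, assumptions on the assignment of the free factors can be replaced by design. The experimenter should randomize a majority of the factors, record the others, and use the records when choosing later assignments. The average error is then asymptotically that of single-factor trials on the randomized units, and no procedure does better in the worst case.

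The exact constant $K/k$ concerns the average over factors. We have not determined the minimax error for a single designated factor. The designs for large $K$ maximize quadratic forms over sign patterns, and we make no claim that they can be computed quickly. Proposition~\ref{prop:het} shows that heterogeneous effects require some restriction on the mechanism, and it would be useful to know how weak that restriction can be.

\appendix
\section*{Supplementary Material}

\section{Proofs for the foldover design}

\subsection*{Proof of Lemma~\ref{lem:key}}

Under independent fair signs the form $\sum_{j\ne l}M_{jl}x_jx_l$ has mean zero, so $H(R)\ge0$. Let $q\ge k$, and restrict the optimal pattern on a set of size $q$ to a random subset of size $k$. Each pair of factors is retained with probability $k(k-1)/\{q(q-1)\}$. Averaging over the larger set gives
\begin{equation}\label{eq:restrict}
H_q\le\frac{q(q-1)}{k(k-1)}H_k\qquad(k\le q\le K).
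\end{equation}
For $|R|=k$,
\begin{equation}\label{eq:min}
\min_{z\in\cZ(x^R)}(x^R)\T Mz=\sum_{j\in R}M_{jj}+H(R)-\sum_{l\notin R}|(Mx^R)_l| .
\end{equation}
The first two terms average to $\kappa\tr M+H_k$, which settles the case $k=K$.

Let $k<K$ and $l\notin R$. Extending $x^R$ by giving factor $l$ the sign of $(Mx^R)_l$ shows that
\[
H(R\cup\{l\})\ge H(R)+2|(Mx^R)_l| .
\]
If $R$ and $l\notin R$ are uniform, then $R\cup\{l\}$ is a uniform set of size $k+1$. By \eqref{eq:restrict}, the average of the last sum in \eqref{eq:min} is therefore at most
\[
\frac m2(H_{k+1}-H_k)\le\frac m2\Big(\frac{k+1}{k-1}-1\Big)H_k=\frac m{k-1}H_k .
\]
Since $1-m/(k-1)=\eta$, the lemma follows. \qed

\subsection*{A variance identity for pairs}

Let $\Delta_p$ be the difference of the two baselines in pair $p$, and let $A_p=\pm1$ be the coin of that pair. Suppose that a vector $w_p$ with $\|w_p\|^2=\omega$ is determined before $A_p$ is tossed. Given the pairing, the $\Delta_p$ are constants and the vectors $A_pw_p\Delta_p$ are martingale differences, whatever the mechanism does. The expected value of $\Delta_p^2$ for a random pair is twice the variance of the group from which it is drawn. There are $N/2$ pairs, so
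\begin{equation}\label{eq:var}
E\Big\|\sum_pA_pw_p\Delta_p\Big\|^2=\omega\sum_pE\Delta_p^2=\omega NS_w^2 .
\end{equation}
If the pairs are formed at random from the whole population, $S^2$ replaces $S_w^2$.

\subsection*{Proof of Theorem~\ref{thm:design}}

Since $k>K/2\ge1$, we have $k\ge2$ and $\eta\ge0$. Put
\[
B_t=\frac{\sym(C_t)}{2G}-t\kappa I,\qquad \Gamma_t=B_t-B_{t-1}.
\]
Each factor is randomized for exactly $2G\kappa$ units in each round. Hence $B_t$ and $\Gamma_t$ have zero diagonal, and the other entries of $\Gamma_t$ are at most $\kappa$ in absolute value.

The patterns chosen in round $t$ are maximizers $x^R$ for $M=-B_{t-1}$. Because $\cZ(-x)=-\cZ(x)$, both members of the pair in block $R$ satisfy
\[
W_i\T MZ_i\ge\min_{z\in\cZ(x^R)}(x^R)\T Mz .
\]
As $\tr M=0$, Lemma~\ref{lem:key} gives
\[
-\tr(B_{t-1}\Gamma_t)=\frac1{2G}\sum_{i\text{ in round }t}W_i\T MZ_i\ge0 .
\]
Therefore $\|B_t\|_F^2\le\|B_{t-1}\|_F^2+\|\Gamma_t\|_F^2$, and so $\|B_r\|_F^2\le r\kappa^2K(K-1)$.

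If $u$ is an eigenvalue of $B_r$, the other eigenvalues sum to $-u$. Hence $\|B_r\|_F^2\ge u^2K/(K-1)$, which gives $|u|\le\kappa(K-1)\sqrt r$. For every $v$ it follows that
\[
\|v\|\,\|C_rv\|\ge v\T C_rv\ge2G\{r\kappa-\kappa(K-1)\sqrt r\}\|v\|^2=\lambda N\|v\|^2 .
\]
This proves the first claim.

Under \eqref{eq:model}, $\widehat\beta-\beta=C_r^{-1}\sum_pA_px_p\Delta_p$, where the first member of pair $p$ is assigned $A_px_p$. By \eqref{eq:var}, $E\|\widehat\beta-\beta\|^2\le kS_w^2/(\lambda^2N)$. Multiplying by $4/K$ gives the second claim. \qed

\subsection*{Proof of Proposition~\ref{prop:ci}}

We have $\Delta_p(\beta)=\Delta_p$ and $T_j(\beta)=\sum_{p\in P_j}A_px_{pj}\Delta_p$. Each sign $A_px_{pj}$ is fair given everything preceding its coin, so these signs are independent and fair. By Hoeffding's inequality, $\beta$ violates the $j$th constraint with probability at most $2e^{-c^2/2}=\alpha/K$. A union bound gives the coverage.

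The vector $T(b)$ equals $C_r(\widehat\beta-b)$. Each pair belongs to $k$ of the sets $P_j$, and $|\Delta_p(b)-\Delta_p(\widehat\beta)|\le2\sqrt K\|b-\widehat\beta\|$. For $b\in\mathcal C$ we obtain
\[
\lambda N\|b-\widehat\beta\|\le\|T(b)\|\le c\Big\{k\sum_p\Delta_p(b)^2\Big\}^{1/2}\le c\sqrt{kN}\,\big(s+\sqrt{2K}\,\|b-\widehat\beta\|\big).
\]
Rearranging completes the proof. \qed

\section{Proofs of the upper bounds for many factors}

We work under \eqref{eq:inter}. Model \eqref{eq:model} is the case $\phi(z)=z$ and $D=K$. Pair the $N$ units at random. For each pair, the experimenter chooses a \emph{move} $(w,x^+,x^-)$, consisting of two permitted assignments and a vector $w$ in the convex hull of the points $\phi(z)$. A fair coin decides which member receives $x^+$. Let $Z^\pm$ and $Y^\pm$ be the treatments and outcomes of the members receiving $x^\pm$, and put
\[
\xi=\phi(Z^+)-\phi(Z^-),\qquad C=\sum_pw_p\xi_p\T,\qquad \widehat\beta=C^{-1}\sum_pw_p(Y_p^+-Y_p^-).
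\]
For a positive semidefinite matrix $M$, let $Q(M)=\max_z\phi(z)\T M\phi(z)$. The average of $\phi(z)\phi(z)\T$ over $z$ is the identity, so $Q(M)\ge\tr M$.

\begin{lemma}\label{lem:weights}
Let $N$ be even, $\delta=\sqrt{32D\log D/N}$ and $\delta/2<\mu\le1$. Suppose that for every positive semidefinite $M$ there is a move with $\|w\|^2=\omega$ such that, for all $Z^\pm\in\cZ(x^\pm)$,
\begin{equation}\label{eq:move}
\tfrac12w\T M\xi\ge\mu\tr M+\tfrac\delta4\{Q(M)-\tr M\}.
\end{equation}
Then the minimax variance inflation is at most $\omega/\{D(\mu-\delta/2)^2\}$.
\end{lemma}

\begin{proof}
We use matrix multiplicative weights (Tsuda et al., 2005). Put $\gamma=\delta/(8D)$, $X_p=\sym(w_p\xi_p\T)$ and $M_p=\exp(-\gamma\sum_{q<p}X_q)$. For pair $p$, choose a move satisfying \eqref{eq:move} with $M=M_p$.

We have $\|w\|^2\le D$, $\|\xi\|^2\le4D$, $w\T Mw\le Q(M)$ and $\xi\T M\xi\le4Q(M)$. Hence $\gamma\|X_p\|\le2\gamma D\le1$, and
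\[
\tr(MX_p^2)=\|M^{1/2}X_p\|_F^2\le\tfrac12\big(\|\xi\|^2w\T Mw+\|w\|^2\xi\T M\xi\big)\le4DQ(M).
\]
Apply the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric matrices, and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$. Together with \eqref{eq:move}, these give
\[
\tr M_{p+1}\le\tr M-\gamma\{w\T M\xi-\tfrac\delta2Q(M)\}\le e^{-\gamma(2\mu-\delta/2)}\tr M_p .
\]
Since $\tr M_1=D$, after $N/2$ pairs the least eigenvalue of $\sym(C)$ is at least
\[
\frac N2\Big(2\mu-\frac\delta2\Big)-\frac{\log D}{\gamma}=N\Big(\mu-\frac\delta2\Big).
\]
So $\|C^{-1}\|\le1/\{N(\mu-\delta/2)\}$ on every realization. Finally $\widehat\beta-\beta=C^{-1}\sum_pA_pw_p\Delta_p$, and \eqref{eq:var} gives the result.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:many}(a)}

Given $M$, choose a set $R$ whose term in Lemma~\ref{lem:key} is at least the average, and use the move $(x^R,x^R,-x^R)$. The vector $\xi/2$ is the mean of $Z^+$ and $-Z^-$, both of which lie in $\cZ(x^R)$. Thus $\frac12w\T M\xi\ge\kappa\tr M+\eta H_k$.

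Since $k\ge(K+1)/2$, inequality \eqref{eq:restrict} gives $Q(M)-\tr M=H_K\le4H_k$. As $\delta\le\eta\le1$, condition \eqref{eq:move} holds with $\mu=\kappa>\delta/2$ and $\omega=k$. \qed

\subsection*{Proof of Theorem~\ref{thm:blocks}(b)}

Write $v(R)=\sum_{j\in R}v_j$. The minimax theorem for finite games gives
\begin{equation}\label{eq:game}
\pi_*=\min_v\max_{R\in\cR}v(R),
\end{equation}
where $v$ ranges over probability vectors.

Given $M$, let $w\in\{-1,+1\}^K$ attain $Q(M)$, and put $g=Mw$. Changing the sign of $w_j$ cannot increase $w\T Mw$, so $w_jg_j\ge M_{jj}\ge0$. Hence $\sum_j|g_j|=Q(M)$. By \eqref{eq:game}, some $R\in\cR$ has $\sum_{j\in R}|g_j|\ge\pi_*Q(M)$. Let $x^+$ be the restriction of $w$ to $R$, and let $x^-=-x^+$. Then
\[
\tfrac12w\T M\xi\ge\sum_{j\in R}|g_j|-\sum_{j\notin R}|g_j|\ge(2\pi_*-1)Q(M).
\]
Since $2\pi_*-1>\delta/4$, Lemma~\ref{lem:weights} applies with $\mu=2\pi_*-1$ and $\omega=K$. \qed

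\subsection*{Proof of Theorem~\ref{thm:inter}(b)}

Given $M$, let $w=\phi(y)$ attain $Q(M)$, and put $f(z)=w\T M\phi(z)$. This polynomial has degree at most $d$ and mean zero, and $f(y)=Q(M)$. Let $z^+$ maximize $f$ and let $z^-$ minimize it. Then $\Omega=f(z^+)-f(z^-)\ge Q(M)$.

The next step is the block sensitivity argument of Nisan and Szegedy (1994), applied at an extremum as in Kothari et al.\ (2026, Lemma 2). Fix $L=\lfloor K/m\rfloor$ disjoint sets $F_1,\ldots,F_L$ of $m$ factors. Let $g_l^+$ be the largest decrease in $f$ obtainable from $z^+$ by changing levels within $F_l$, and fix a change attaining it. Make each of these $L$ changes independently with probability $t$, and let $q(t)$ be the expected value of $f$.

Then $q$ is a polynomial of degree at most $d$, its values on $[0,1]$ lie in an interval of length $\Omega$, and $q'(0)=-\sum_lg_l^+$. Markov's inequality for polynomials states that such a $q$ has $|q'|\le d^2\Omega$ on $[0,1]$. Hence $\sum_lg_l^+\le d^2\Omega$. The same holds for the largest increases $g_l^-$ from $z^-$.

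Choose $l$ with $g_l^++g_l^-\le2d^2\Omega/L$. Let $x^\pm$ leave $F_l$ free and agree with $z^\pm$ elsewhere. Then
\[
w\T M\xi=f(Z^+)-f(Z^-)\ge\lambda_d\Omega\ge\lambda_dQ(M).
\]
Lemma~\ref{lem:weights} applies with $\mu=\lambda_d/2$ and $\omega=D$. \qed

\section{Proofs of the lower bounds}

We may draw the population and the mechanism at random, provided $S^2>0$ almost surely. Averaging shows that the supremum in \eqref{eq:V} is at least
\begin{equation}\label{eq:avg}
N\,E\|\widehat\beta-\beta\|^2\big/\big(K\,ES^2\big),
\end{equation}
where the expectations now include this draw. In the random populations below, the attributes of different units are independent given the parameter being estimated. To show that two scenarios give the same law for the data under every design, it then suffices to compare the law of one unit's data given its assignment. If two such scenarios have parameters $\beta$ and $\beta'$, every estimator has mean squared error at least $\|\beta-\beta'\|^2/4$ in one of them.

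\subsection*{Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:inter}(a)}

Let $n(z)$ be the number of entries of $z$ equal to $+1$, and put
\[
f(z)=\prod_{a=1}^{\lfloor(K+1)/(m+1)\rfloor}\{n(z)+1-a(m+1)\}.
\]
Every assignment leaves at least $m$ factors free. As $z$ ranges over $\cZ(W_i)$, the number $n(z)+1$ therefore takes at least $m+1$ consecutive values in $\{1,\ldots,K+1\}$. One of them is a multiple of $m+1$, so the mechanism can always arrange $f(Z_i)=0$. Also $f\ne0$ when $n(z)=0$, so $f$ is not constant.

Under the hypothesis of Theorem~\ref{thm:inter}(a), the populations $Y_i(z)=\epsilon_i+tf(z)$, $t\in\mathbb R$, satisfy \eqref{eq:inter}. They have the same $S^2$ and produce the same data, while their effects are unbounded. Hence $V_{N,d}=\infty$. For $d=1$ the hypothesis is equivalent to $k\le K/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Draw the $\beta_j$ independently from the density $h^{-1}\cos^2\{\pi t/(2h)\}$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$. Independently draw standard normal variables $e_i$ and uniform vectors $u_i\in\{-1,+1\}^K$. Set $\epsilon_i=e_i-\beta\T u_i$, so that $ES^2\le1+Kh^2$. The mechanism gives each free factor $j$ the level $u_{ij}$. If $R$ is the set randomized for unit $i$, then
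\[
Y_i\obs=e_i+\sum_{j\in R}\beta_j(W_{ij}-u_{ij}).
\]

Condition on $\beta$, the past and $W_i$. The recorded free levels are then uniform and independent of $Y_i\obs$. The score of this unit for $\beta_j$ is zero if $j\notin R$, and is $E[(W_{ij}-u_{ij})e_i\mid Y_i\obs]$ if $j\in R$.

In the latter case put $U=e_i-\beta_ju_{ij}$. Then $E[u_{ij}\mid U]=-\tanh(\beta_jU)$, so
\[
|E[u_{ij}e_i\mid U]|=|\beta_j-U\tanh(\beta_jU)|\le h(1+U^2).
\]
Since $EU^4=3+6\beta_j^2+\beta_j^4\le10$, the right side has $L^2$ norm at most $5h$. The outcome is a function of $U$ and of variables independent of $(e_i,u_{ij})$. Hence $E[u_{ij}e_i\mid Y_i\obs]$ also has $L^2$ norm at most $5h$, and the score has $L^2$ norm at most $1+5h$.

The scores of successive units are martingale differences. The Fisher information of the trial for $\beta_j$ is thus at most $(1+5h)^2E[N_j\mid\beta]$, where $N_j$ counts the units with factor $j$ randomized. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the expected Fisher information and the information of the prior. It applies here because the likelihood is built from finite normal mixtures and the prior density is smooth and vanishes at $\pm h$. Applying it given the other coordinates, and then using Jensen's inequality, we get
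\[
E(\widehat\beta_j-\beta_j)^2\ge\{(1+5h)^2EN_j+\pi^2/h^2\}^{-1}.
\]
Since $\sum_jN_j\le kN$, convexity and \eqref{eq:avg} give the result. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(b) and (c)}

In both cases $K/N\to0$. Proposition~\ref{prop:lower} with $h=(NK)^{-1/4}$ gives $\liminf\kappa V_N\ge1$.

For (b), set aside fewer than $2G$ units at random, and divide the others at random into $G$ blocks of equal even size. Then $ES_w^2=S^2$, and Theorem~\ref{thm:design} gives $\limsup V_N\le K/k$.

For (c), $\eta$ is eventually bounded away from zero and $\delta\to0$. Apply the design of Theorem~\ref{thm:many}(a), setting aside one random unit if $N$ is odd. \qed

\subsection*{Proof of Theorem~\ref{thm:many}(b)}

Let $K'\ge2K/3$ be the largest even number not exceeding $K$. Let $v$ have independent fair signs in its first $K'$ entries, and zero in the remaining entry if there is one. For any assignment $W$, Hoeffding's inequality gives $P(|v\T W|\ge m)\le2e^{-m^2/(2k)}$. Because the design is drawn in advance, there is therefore a fixed $v$ with
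\[
\sum_iP(|v\T W_i|\ge m)\le2Ne^{-m^2/(2k)}.
\]

Let the mechanism minimize $|v\T Z_i|$, with a fixed rule for ties. The number of free factors among the first $K'$ is at least $m-1$ and has the same parity as $v\T W_i$. Thus $v\T Z_i=0$ if $|v\T W_i|<m$, and $|v\T Z_i|\le k$ always.

Take $\beta=tv$ with $t\sim N(0,\tau^2)$, and independent standard normal baselines. The posterior variance of $t$ is $\{\tau^{-2}+\sum_i(v\T Z_i)^2\}^{-1}$. Projecting $\widehat\beta$ onto $v$ and using Jensen's inequality,
\[
E\|\widehat\beta-\beta\|^2\ge\frac{K'}{\tau^{-2}+2Nk^2e^{-m^2/(2k)}}.
\]
Use \eqref{eq:avg} and let $\tau\to\infty$. \qed

\medskip
The remaining proofs use the fact that a binary choice based on the baseline can imitate a location shift exactly.

\begin{lemma}\label{lem:shift}
Let $U$ be uniform on $[-b,b]$, with $b>0$, and let $|c|\le b$. Put $\zeta=+1$ if $U\le c$, and $\zeta=-1$ otherwise. Then $U'=U+b\zeta-c$ is uniform on $[-b,b]$, and almost surely $\zeta=+1$ exactly when $U'\ge-c$.
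\end{lemma}

\begin{proof}
The map $U\mapsto U'$ translates $[-b,c]$ onto $[-c,b]$ and $(c,b]$ onto $(-b,-c]$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:I}}

Put $a=1+1/K$. Let each baseline be $U_1+U_a$, where $U_b$ is uniform on $[-b,b]$ and the two terms are independent. Then $ES^2=(1+a^2)/3<5/4$. The mechanism sets all free factors but the last to $+1$. Let $\sigma$ be the sum of the $K-1$ levels now determined, so that $|\sigma|<K$. The last free factor receives the level $\zeta$ of Lemma~\ref{lem:shift}.

In the first scenario all $\beta_j=1$, and the lemma is applied to $U_1$ with $c=\sigma/K$. The outcome is $U_1'+U_a+a\sigma$. In the second scenario all $\beta_j=a$, and the lemma is applied to $U_a$ with $c=0$. The outcome is $U_1+U_a'+a\sigma$. These outcomes have the same law, and the two parameters are at squared distance $1/K$. Now \eqref{eq:avg} gives $V_N\ge N/(5K^2)$. \qed

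\subsection*{Proof of Theorem~\ref{thm:blocks}(a)}

By \eqref{eq:game}, there is a probability vector $v$ with $v(R)\le1/2$ for all $R\in\cR$. For each possible set $F$ of free factors, let $U_F$ be uniform on $[-v(F),v(F)]$, independently. Let the baseline be the sum of all the $U_F$. An assignment $W$ with free set $F$ satisfies $|v\T W|\le1/2\le v(F)$. The mechanism gives all free factors a common level $\zeta$.

In the first scenario $\beta=v$, and $\zeta$ comes from Lemma~\ref{lem:shift} applied to $U_F$ with $c=-v\T W$. The outcome is the baseline with $U_F$ replaced by $U_F'$, and $\zeta=+1$ exactly when $U_F'\ge v\T W$. In the second scenario $\beta=0$, and $\zeta=+1$ exactly when $U_F\ge v\T W$. The pair $(Z_i,Y_i\obs)$ has the same law in both scenarios. Since $v\ne0$ and $ES^2$ does not depend on $N$, \eqref{eq:avg} gives the result. \qed

\subsection*{Proof of Proposition~\ref{prop:het}}

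Let the baseline $U$ be uniform on $[-1,1]$, and let $\beta_{i2},\ldots,\beta_{iK}$ be independent fair signs. Let $\beta_{i1}=t$ for all units, with $t=0$ in one scenario and $t=1$ in the other. Let $l$ be the free factor with the largest index, and set the other free factors to $+1$. This determines $z_j$ for all $j\ne l$.

If $l\ne1$, take $\zeta$ from Lemma~\ref{lem:shift} with $b=1$ and $c=-tz_1$, and set $Z_{il}=\zeta\beta_{il}$. In both scenarios the outcome is $U'+\sum_{j\ne1,l}\beta_{ij}z_j$, and $Z_{il}$ is a fair sign independent of it.

If $l=1$ and $t=0$, set $Z_{i1}=\operatorname{sign}(U)$. The outcome is $U+\sum_{j\ne1}\beta_{ij}z_j$. If $l=1$ and $t=1$, set $Z_{i1}=\zeta$ with $b=1$ and $c=0$. This gives the same two expressions with $U'$ in place of $U$.

The data therefore have the same law whether $\theta_1=0$ or $\theta_1=2$. In one scenario the mean squared error is at least $1$, and hence it is at least $1$ for some realized population. \qed

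\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.

Box, G. E. P. and Wilson, K. B. (1951). On the experimental attainment of optimum conditions. \emph{J. R. Stat. Soc. B} 13, 1--45.

Chandak, Y., Shankar, S., Syrgkanis, V. and Brunskill, E. (2023). Adaptive instrument design for indirect experiments. arXiv:2312.02438.

CORONIS Collaborative Group (2013). Caesarean section surgical techniques (CORONIS): a fractional, factorial, unmasked, randomised controlled trial. \emph{Lancet} 382, 234--248.

Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B} 77, 727--753.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

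Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. \emph{J. Mach. Learn. Res.} 13, 3387--3439.

Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. R. Stat. Soc. A} 168, 109--126.

Keki\'c, A., Garrido Mejia, S. H. and Sch\"olkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945.

Kothari, R., Kovacs-Deak, M., Wang, D. and Yang, R. Z. (2026). Rational degree is polynomially related to degree. arXiv:2601.08727.

L\'opez-Fidalgo, J., Mart\'in-Mart\'in, R. and Wiens, D. P. (2008). Marginally restricted sequential D-optimal designs. \emph{Canad. J. Statist.} 36, 397--410.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.

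Oprescu, M., Cho, B. M. and Kallus, N. (2025). Efficient adaptive experimentation with noncompliance. arXiv:2505.17468.

Pashley, N. E., Hunter, K. B., McKeough, K., Rubin, D. B. and Dasgupta, T. (2022). Causal inference from treatment-control studies having an additional factor with unknown assignment mechanism. arXiv:2202.03533.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31, 103--115.

Roquero Gimenez, J. and Rothenh\"ausler, D. (2022). Causal aggregation: estimation and inference of causal effects by constraint-based data fusion. \emph{J. Mach. Learn. Res.} 23. arXiv:2106.03024.

Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. arXiv:2005.11528.

Tsuda, K., R\"atsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.} 6, 995--1018.

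Zhao, Y., Jun, K.-S., Fiez, T. and Jain, L. (2024). Adaptive experimentation when you can't experiment. arXiv:2406.10738.

\endgroup
\end{document}
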